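# An Inertial Exact Penalty Method for Nonlinear Programming with Accelerated Worst-Case Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study problems with nonlinear equality constraints, finite bounds and Lipschitz continuous second derivatives. We bound the work needed to reduce the Lagrangian gradient, the constraint violation and the complementarity gap below a tolerance $\tau$. The algorithm applies an inertial iteration to a quadratic model of a smoothed exact penalty function, and it uses no problem constants.

If the constraints satisfy a local error bound and have no infeasible stationary points, $O(\tau^{-11/6})$ Hessian-vector products and convex quadratic subproblems suffice. The multipliers need not be unique. The exponent drops to $7/4$ if linear independence also holds on the feasible set. It is $5/2$ from a feasible starting point with no constraint qualification. A variant that uses only matrix-vector products and projections onto the box has exponents $7/3$ and $3$ in the first and the last case. The iterates converge quadratically to any accumulation point that satisfies linear independence and the second order sufficient condition.

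## 1. Introduction

The subject of this paper is the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\in\mathcal B=\{x\in\mathbb R^n: l\le x\le u\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $-\infty<l<u<\infty$. Let $\mathcal F$ be its feasible set, $J(x)=\nabla h(x)^T$ the constraint Jacobian, and $L(x,\lambda)=f(x)+\lambda^Th(x)$.

We collect the bound multipliers in one vector $\nu$. Its positive part $\nu^+$ belongs to the upper bounds and its negative part $\nu^-$ to the lower bounds. For $x\in\mathcal B$ the *complementarity gap* is

$$\Gamma(x,\nu)=\max_{y\in\mathcal B}\nu^T(y-x)=(\nu^+)^T(u-x)+(\nu^-)^T(x-l),$$

and the *residual* is

$$R(x,\lambda,\nu)=\max\{\|\nabla_xL(x,\lambda)+\nu\|,\ \|h(x)\|,\ \Gamma(x,\nu)\}.\tag{2}$$

The Karush-Kuhn-Tucker (KKT) tuples of Problem (1) are the zeros of $R$.

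Di Pillo, Liuzzi and Lucidi [6, Proposition 5.1] analyse an exact penalty-Lagrangian algorithm for Problem (1). They assume linear independence on $\mathcal F$ and an extended Mangasarian-Fromovitz condition outside $\mathcal F$. They prove that the penalty parameter changes finitely often, that the iterates are bounded and accumulate only at KKT-tuples, and that an isolated KKT-tuple among the accumulation points is the limit. The rate is superlinear under the strong second order sufficient condition. These conclusions are asymptotic. They do not bound the number of Hessian-vector products, which is the natural measure of work for a truncated method.

Local convergence is by now understood under weaker assumptions [11, 18, 27]. Less is known about global work. Without constraints, Lipschitz continuity of the Hessian lowers the number of gradients or products from $O(\tau^{-2})$ to $O(\tau^{-7/4})$ [2, 19, 20, 22]. Up to logarithms, the exponent $7/4$ has also been obtained for linear constraints by barrier methods [16], and on manifolds [4].

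For nonlinear equalities together with inequalities the known bounds are larger.

- Prox-linear methods need $O(\tau^{-2})$ convex subproblems [7]. The closest work to ours is the smoothed exact penalty method of Zuo, Lin, Liu and Xu [28]. It needs $O(\tau^{-2})$ evaluations and subproblems, and $\tilde O(\tau^{-5/2})$ matrix-vector products.
- From a feasible point and without regularity, a first order penalty method needs $\tilde O(\tau^{-4})$ steps [21].
- The Newton-CG method of [15], which also certifies second order conditions, needs $\tilde O(\tau^{-7/2})$ iterations under a constraint qualification.
- The interior method of [17] reaches an approximate Fritz John point after $O(\tau^{-7/4})$ iterations, each of which solves a full trust region subproblem.

Second order methods for equality constraints alone are treated in [5, 12]. Evaluation bounds that do not charge for minimizing a nonconvex model are covered in [3].

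Our main result, Proposition 5.2, adds work bounds to the conclusions of [6], and its global part does not need linear independence. Suppose that the constraints satisfy a local error bound and have no infeasible stationary points. Then $O(\tau^{-11/6})$ products and convex subproblems suffice. To our knowledge this is the first such bound below $\tau^{-2}$ that is free of the dimension and covers degenerate nonconvex constraints. Under the constraint qualifications of [6], the same algorithm attains the unconstrained exponent $7/4$.

Three restrictions matter in these comparisons.

1. We require Lipschitz continuous Hessians, which [6] and the first order methods do not.
2. The exponents $11/6$ and $7/4$ belong to a variant that solves strictly convex bound constrained quadratic programs, whereas [6] solves linear systems. A second variant avoids these programs and needs $O(\tau^{-7/3})$ products.
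3. As in barrier methods, (2) measures complementarity by the gap. It bounds the norm of the projected gradient only by $R+\sqrt R$, and we claim nothing more for that stricter measure. See [29] for an $\Omega(\tau^{-2})$ barrier for constrained problems with higher order smoothness.

Norms without subscript are Euclidean or spectral, and $\|v\|_M^2=v^TMv$. The identity matrices of orders $n$ and $m$ are $E$ and $I$. For $x\in\mathcal B$ we use the weights

$$W(x)=\operatorname{diag}\{\min\{1,\ x_i-l_i,\ u_i-x_i\}\},$$

which play the role of the function $w(x)$ in [6]. They satisfy

$$\|W(x)-W(y)\|\le\|x-y\|,\qquad \|W(x)\nu\|\le\Gamma(x,\nu).\tag{3}$$

**Definition 1 (LICQ).** *The linear independence constraint qualification holds at $x\in\mathcal F$ if the columns of $J(x)$ that belong to variables strictly between their bounds have rank $m$. Equivalently, $J(x)W(x)J(x)^T$ is positive definite.*

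**Definition 2 (SOSC).** *The second order sufficient condition holds at a KKT-tuple $(\bar x,\bar\lambda,\bar\nu)$ if $y^T\nabla_x^2L(\bar x,\bar\lambda)y>0$ for every $y\ne0$ tangent to $\mathcal B$ at $\bar x$ with $J(\bar x)y=0$ and $\nabla f(\bar x)^Ty=0$.*

Section 2 presents the merit function and Section 3 the search direction. Section 4 relates the two. Section 5 contains the algorithm and its analysis. Two technical proofs are deferred to the Appendix.

## 2. A smoothed exact penalty function

### 2.1. Assumptions

Assumption 1 is in force throughout. The other two are used only where stated.

**Assumption 1.** *There is $\Lambda\ge1$ that bounds $|f|$, $\|h\|$, $\|\nabla f\|$ and $\|J\|$ on $\mathcal B$. It also bounds the norms and the Lipschitz constants on $\mathcal B$ of $\nabla^2f$ and of $\sum_j\mu_j\nabla^2h_j$, for all $\|\mu\|\le1$.*

**Assumption 2.** *(a) Every point of $\mathcal F$ has a neighborhood in $\mathcal B$ on which $\operatorname{dist}(x,\mathcal F)$ is at most a constant times $\|h(x)\|$. (b) No point of $\mathcal B\setminus\mathcal F$ is stationary for the minimization of $\|h\|^2$ over $\mathcal B$.*

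**Assumption 3.** *LICQ holds on all of $\mathcal F$.*

The Mangasarian-Fromovitz condition implies Assumption 2(a) [26]. Its extended form at infeasible points implies 2(b). Hence the two constraint qualifications of [6] imply Assumptions 2 and 3.

Under Assumption 3, compactness gives $\gamma>0$ such that

$$J(x)W(x)J(x)^T\succeq\gamma I\qquad\text{for all }x\in\mathcal B\text{ with }\|h(x)\|\le\gamma.\tag{4}$$

Assumption 2 has the following quantitative form.

**Proposition 2.1.** *Under Assumption 2 there is $\kappa\ge1$ such that for every $x\in\mathcal B$ some $y\in\mathcal B$ satisfies*

$$\|y-x\|\le\kappa\|h(x)\|,\qquad h(x)^TJ(x)(y-x)\le-\|h(x)\|^2/\kappa.$$

**Proof.** By (b), the minimizers of $\|h\|$ on $\mathcal B$ are feasible, so $\mathcal F\neq\emptyset$. By (a) and compactness there are $\kappa_0,\eta>0$ with $\Lambda\kappa_0^2\eta\le1$ such that $\operatorname{dist}(x,\mathcal F)\le\kappa_0\|h(x)\|$ whenever $\|h(x)\|\le\eta$. For such $x$, let $y$ be a nearest feasible point. Then

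$$\|h(x)+J(x)(y-x)\|\le\tfrac\Lambda2\|y-x\|^2\le\tfrac12\|h(x)\|,$$

so $h(x)^TJ(x)(y-x)\le-\|h(x)\|^2/2$.

On the compact set where $\|h(x)\|\ge\eta$, the continuous function $\Gamma(x,-J(x)^Th(x))$ is positive by (b), hence bounded away from zero. There we take for $y$ a maximizer in the definition of $\Gamma$, and enlarge $\kappa$. □

### 2.2. The merit function and its first order model

Fix a tolerance $\tau\in(0,1]$ and a penalty parameter $\varepsilon\in(0,1]$, and put

$$\delta=\tau/2,\qquad t=\varepsilon\tau\le2\delta,\qquad L_\varepsilon(x,\mu)=\varepsilon f(x)+\mu^Th(x).$$

The merit function is

$$P(x)=\varepsilon f(x)+\psi(h(x)),\qquad \psi(w)=\begin{cases}\|w\|^2/(2\delta),&\|w\|\le\delta,\\ \|w\|-\delta/2,&\|w\|>\delta.\end{cases}$$

Smoothings of this kind are standard [7, 28]. The function $\psi$ is the Moreau envelope of the norm. It is therefore 1-Lipschitz, and

$$\psi(w+w')\le\psi(w)+\nabla\psi(w)^Tw'+\|w'\|^2/(2\delta).\tag{5}$$

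Let $x\in\mathcal B$. We write $h$, $J$ and $\nabla f$ for the values at $x$, and set

$$\mu^0=\nabla\psi(h)=h/\max\{\delta,\|h\|\},\qquad p=\nabla P(x)=\nabla_xL_\varepsilon(x,\mu^0).$$

Steps are measured in the metric $M=aE+bJ^TJ$, where

$$(a,b)=(\beta,\ 4/\delta)\quad\text{in Variant A},\qquad (a,b)=(\beta/\delta,\ 0)\quad\text{in Variant B}.$$

The algorithm adjusts $\beta$ and will keep it in $[1,18\Lambda^2]$. We assume this range in Sections 2–4. In both variants

$$\|v\|^2\le a\|v\|^2\le\|v\|_M^2\le\frac{22\Lambda^2}{\delta}\|v\|^2,\qquad \|Jv\|^2\le\Lambda^2\delta\|v\|_M^2.\tag{6}$$

Let $d^1$ minimize $p^Td+\frac12\|d\|_M^2$ subject to $x+d\in\mathcal B$, and let $-\chi$ be the minimum value. In Variant B this is a projection onto the box. Put

$$\pi^1=-p-Md^1,\qquad \mu^1=\mu^0+bJd^1.$$

The vector $\pi^1$ is normal to $\mathcal B$ at $x+d^1$, so $\Gamma(x,\pi^1)=(\pi^1)^Td^1$. Consequently

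$$\chi=\tfrac12\|d^1\|_M^2+\Gamma(x,\pi^1),\qquad \nabla_xL_\varepsilon(x,\mu^1)+\pi^1=-ad^1.\tag{7}$$

### 2.3. Descent and exactness properties

**Proposition 2.2.**

(i) *If $\beta\ge9\Lambda^2$, then $M\succeq\frac4\delta J^TJ+5\Lambda E$ and $P(x+d^1)\le P(x)-\chi$.*

(ii) *Let Assumption 2 hold and let $\varepsilon\le\bar\varepsilon:=1/(352\Lambda^2\kappa^4)$. If $\|h\|>\delta$, then $\chi\ge t$.*

**Proof.** Point (i). The matrix inequality follows from $\|J\|\le\Lambda$ and $\delta\le1$. Taylor's formula, the Lipschitz property of $\psi$ and (5) give, for $x+d\in\mathcal B$,

$$P(x+d)-P(x)\le p^Td+\frac{\|Jd\|^2}{2\delta}+\Lambda\|d\|^2\le p^Td+\tfrac12\|d\|_M^2.$$

Point (ii). Here $p=\varepsilon\nabla f+J^Th/\|h\|$. With $y$ from Proposition 2.1,

$$p^T(y-x)\le(\varepsilon\Lambda\kappa-1/\kappa)\|h\|\le-\|h\|/(2\kappa).$$

Let $\alpha=1/(44\Lambda^2\kappa^3)$ and $d=\alpha\delta(y-x)/\|h\|$. Then $x+d\in\mathcal B$, and (6) yields

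$$\chi\ge\frac{\alpha\delta}{2\kappa}-11\Lambda^2\kappa^2\alpha^2\delta=\frac{\alpha\delta}{4\kappa}=2\bar\varepsilon\delta\ge t.\qquad\square$$

The threshold $\bar\varepsilon$ does not depend on $\tau$. In this sense the penalty is exact.

## 3. An inertial search direction

In Sections 3 and 4 we fix a target decrease $\Theta$ and assume that

$$\|h\|\le\delta,\qquad 2\chi<\Theta\le t^{3/2}.\tag{8}$$

Thus $x$ is nearly feasible, and the first order step promises too little. The letter $C$ denotes positive constants that depend only on $\Lambda$, unless stated otherwise. We put

$$r=\Theta/t+\sqrt\Theta\le2\sqrt t.$$

### 3.1. Definition of the direction

Define

$$H=\nabla_x^2L_\varepsilon(x,\mu^1),\qquad Q=H+\frac4\delta J^TJ,\qquad q(d)=p^Td+\tfrac12d^TQd.$$

By (7) and (8),

$$\|d^1\|_M^2<\Theta,\qquad \|\mu^1-\mu^0\|\le2\sqrt{\Theta/\delta}<3,\qquad \|H\|\le5\Lambda.\tag{9}$$

The Gauss-Newton term in $Q$ is four times that of the penalty function. This surplus replaces linear independence in the analysis. A large change of the model multiplier requires a large $\|Jd\|$. The model then overestimates $P$ so much that $d$ is a good descent step.

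**Inertial Direction Procedure (IDP)**

Set $N=\lceil2\sqrt{a\Theta}/t\rceil$ and $d^{-1}=d^0=0$. For $i=1,\dots,N$ compute

$$d^i=\arg\min\big\{(p+Qd^{i-1})^Td+\tfrac12\|d-2d^{i-1}+d^{i-2}\|_M^2:\ x+d\in\mathcal B\big\},\tag{10}$$

$$v^i=d^i-d^{i-1},\qquad z^i=(d^i+d^{i-1})/2.$$

*Early exit.* As soon as $\|v^i\|_M^2+\|Jz^i\|^2/\delta\ge\Theta$, return $z=z^i$ and $v=v^i$.

*Full run.* If this never happens, put $v^0=0$ and

$$\pi^i=-p-Qd^{i-1}-M(v^i-v^{i-1}),\tag{11}$$

and return

$$\bar d=\frac1N\sum_{i=1}^{N}d^{i-1},\qquad \bar\pi=\frac1N\sum_{i=1}^N\pi^i,\qquad \bar\mu=\mu^0+\frac4\delta J\bar d+\frac bNJv^N.$$

For $i=1$, formulas (10) and (11) reproduce the vectors $d^1$ and $\pi^1$ of Section 2. For every computed index $i$, the vector (11) is normal to $\mathcal B$ at $x+d^i$.

Recursion (10) is a projected heavy ball iteration [25] without friction. It is akin to time stepping schemes for inelastic impacts [23]. The use of an energy function, a restart test and an averaged iterate comes from the unconstrained methods [19, 20, 22].

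### 3.2. Properties of the two outcomes

**Proposition 3.1.** *At an early exit, $\|z\|\le Cr$. If in addition*

$$v^TQv\le\|v\|_M^2,\tag{12}$$

*then*

$$q(z)-\|Jz\|^2/\delta\le-\tfrac38\Theta.\tag{13}$$

*Condition (12) holds whenever $\beta\ge9\Lambda^2$.*

**Proof.** Let the exit occur at index $i$. Then $\|v^j\|_M<\sqrt\Theta$ for $j<i$, and also for $j=1$ by (9).

The vector $d^j$ is the $M$-projection of $2d^{j-1}-d^{j-2}-M^{-1}(p+Qd^{j-1})$ onto $\mathcal B-x$. By (6) and (9), $-CM\preceq Q\preceq CM$. Since projections are nonexpansive, for $i\ge2$ we get

$$\|v^i\|_M\le\|2v^{i-1}-v^{i-2}-M^{-1}Qv^{i-1}\|_M\le C\sqrt\Theta.$$

Hence $\|z\|\le CN\sqrt{\Theta/a}$. The definition of $N$ gives

$$N\sqrt{\Theta/a}\le2r,\tag{14}$$

which proves the first claim.

Now consider the energy

$$V_j=\tfrac12\|v^j\|_M^2+\tfrac12p^T(d^j+d^{j-1})+\tfrac12(d^j)^TQd^{j-1},\qquad V_0=0.$$

Since $d^j-d^{j-2}=v^j+v^{j-1}$, formula (11) gives

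$$V_j-V_{j-1}=-\tfrac12(\pi^j)^T(d^j-d^{j-2})\le0.$$

The inequality holds because $\pi^j$ is normal at $x+d^j$ and $x+d^{j-2}\in\mathcal B$.

Moreover $z^TQz=(d^i)^TQd^{i-1}+\frac14v^TQv$. Under (12) we therefore have

$$q(z)=V_i-\tfrac12\|v\|_M^2+\tfrac18v^TQv\le-\tfrac38\|v\|_M^2.$$

Together with the exit test this gives (13). The last claim follows from (9) and Proposition 2.2(i). □

**Proposition 3.2.** *After a full run, $x+\bar d\in\mathcal B$ and*

$$\|\bar d\|\le2r,\qquad \|J\bar d\|\le C\sqrt{\delta\Theta},\qquad \|\bar\mu-\mu^1\|\le C\sqrt{\Theta/\delta},\tag{15}$$

$$\|\nabla_xL_\varepsilon(x,\bar\mu)+H\bar d+\bar\pi\|\le\min\{t/2,\ \sqrt{a\Theta}\},\tag{16}$$

$$\Gamma(x+\bar d,\bar\pi)\le Cr^2.\tag{17}$$

*In particular $\|\bar\mu\|\le C$ and $\|\bar\pi\|\le C$.*

**Proof.** The point $x+\bar d$ lies in $\mathcal B$ by convexity. For all $i\le N$ we have $\|v^i\|_M^2<\Theta$ and $\|Jz^i\|^2<\delta\Theta$. Since $d^i=z^i+v^i/2$, relations (6) and (14) give

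$$\|d^i\|\le2r,\qquad \|Jd^i\|\le C\sqrt{\delta\Theta}.\tag{18}$$

With (9), this proves (15).

Averaging (11) shows that the vector in (16) equals $-av^N/N$. Its norm is at most $\sqrt{a\Theta}/N$, which proves (16).

By normality of the vectors $\pi^i$,

$$\Gamma(x+\bar d,\bar\pi)\le\frac1N\sum_{i=1}^N(\pi^i)^T(d^i-\bar d).$$

We insert (11) and bound the three resulting terms.

The term with $p$ equals $-p^Td^N/N$. The step $d^N/N$ is admissible in the definition of $\chi$, and its $M$-norm is at most $\sqrt\Theta$. So this term is at most $\chi+\Theta/2\le\Theta$.

The term with $Q$ is at most $C(r^2+\Theta)$, by (9) and (18).

For the term with $M$, summation by parts gives

$$\sum_{i=1}^N(v^i-v^{i-1})^TM(d^i-\bar d)=(v^N)^TM(d^N-\bar d)-\sum_{i=1}^{N-1}(v^i)^TMv^{i+1}.$$

Since $\|d^N-\bar d\|_M\le N\sqrt\Theta$, the right side has absolute value at most $2N\Theta$.

As $\Theta\le r^2$, (17) follows. The last two bounds follow from (9), (15) and (16). □

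## 4. Connections between the inertial direction and the merit function

After an early exit, put $y=x+z$ and $T=h(y)-h-Jz$, so that $\|T\|\le\Lambda\|z\|^2/2$. The point $y$ is a *trial point*. In Variant A we also form a second order correction in the sense of [9],

$$s=-W(y)J^T\big(JW(y)J^T\big)^{-1}T.$$

The point $y+s$ is a second trial point, provided that the inverse exists, $\|s\|\le\|z\|$ and $y+s\in\mathcal B$.

An early exit is *successful* if some trial point has merit value at most $P(x)-\Theta/4$. A full run is *successful* if

$$R(x+\bar d,\ \bar\mu/\varepsilon,\ \bar\pi/\varepsilon)\le\tau.$$

The next result uses no constraint qualification.

**Proposition 4.1.** *There is $\omega\in(0,1]$, depending only on $\Lambda$, with the following property. If (8) holds and*

$$\Theta\le\omega\min\{t^{3/2},\ \delta^{1/3}t^{4/3}\},$$

*then every full run, and every early exit satisfying (12), is successful.*

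**Proof.** From $\Theta\le\omega t^{3/2}$ and $t\le2\delta\le1$ we obtain

$$r^2\le4\omega t,\qquad r^3\le8\sqrt\omega\,\Theta,\qquad \sqrt{\delta\Theta}\le\sqrt\omega\,\tau.\tag{19}$$

Using also $\Theta^{3/2}\le\omega^{3/2}\delta^{1/2}t^2$, we obtain

$$\frac{r^2}{\sqrt{\delta\Theta}}\le\frac{2\Theta^{3/2}}{\delta^{1/2}t^2}+2\sqrt{\frac\Theta\delta}\le5\sqrt\omega,\qquad r\sqrt{\frac\Theta\delta}=\frac{\Theta^{3/2}}{\delta^{1/2}t}+\frac{\Theta}{\delta^{1/2}}\le3\omega t.\tag{20}$$

*Early exit.* By (5),

$$P(y)-P(x)\le L_\varepsilon(y,\mu^0)-L_\varepsilon(x,\mu^0)+\frac{\|Jz\|^2+\|T\|^2}{\delta}.$$

Expand $L_\varepsilon(\cdot,\mu^0)$ to second order, and replace its Hessian by $H$ using (9). This gives

$$P(y)-P(x)\le q(z)-\frac{\|Jz\|^2}{\delta}+C\Big(r^3+r^2\sqrt{\Theta/\delta}+r^4/\delta\Big).$$

By (13), (19) and (20), the right side is at most $(-\frac38+C\sqrt\omega)\Theta$. For small $\omega$ this is at most $-\Theta/4$.

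*Full run.* Taylor's formula and Proposition 3.2 give

$$\|\nabla_xL_\varepsilon(x+\bar d,\bar\mu)+\bar\pi\|\le t/2+C\big(r^2+r\|\bar\mu-\mu^1\|\big),\tag{21}$$

$$\|h(x+\bar d)\|\le\tau/2+C\big(\sqrt{\delta\Theta}+r^2\big),\qquad \Gamma(x+\bar d,\bar\pi)\le Cr^2.\tag{22}$$

By (15), (19) and (20), for small $\omega$ these three quantities are at most $t$, $\tau$ and $t$, respectively. Dividing the first and the third by $\varepsilon$ gives $R\le\tau$. □

The restriction $\Theta\le\omega\delta^{1/3}t^{4/3}$ is what produces the exponent $11/6$. Linear independence removes it.

**Proposition 4.2.** *Consider Variant A under Assumption 3. There is $\omega\in(0,1]$, depending only on $\Lambda$ and $\gamma$, such that the conclusion of Proposition 4.1 holds whenever (8) holds and $\Theta\le\omega t^{3/2}$.*

**Proof.** This is given in Appendix A. □

## 5. The complete algorithm

### 5.1. Reaching a prescribed tolerance

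The following procedure receives $x\in\mathcal B$ and $\tau\in(0,1]$. It also has access to the starting point $x^0$ of the algorithm. The parameters $\varepsilon$ and $\beta$ start at 1 and keep their values between calls. The return to $x^0$ in Step 0 is borrowed from [6].

**Penalty Descent Procedure (PDP)**

**Step 0.** Set $\delta=\tau/2$, $t=\varepsilon\tau$ and $\Theta=t^{3/2}$. If $P(x)>P(x^0)$, set $x=x^0$.

**Step 1.** Compute $d^1$ and $\chi$. If $\|h(x)\|>\delta$ and $\chi<t$, halve $\varepsilon$ and go to Step 0.

**Step 2.** If $2\chi<\Theta$, go to Step 3. Otherwise test whether $P(x+d^1)\le P(x)-\chi$. If so, set $x=x+d^1$; if not, double $\beta$. Go to Step 1.

**Step 3.** Run IDP and apply the first case that fits.

- After an early exit violating (12), double $\beta$.
- After a successful early exit, move $x$ to the trial point with the least merit value.
- After a successful full run, **return** $(x+\bar d,\bar\mu/\varepsilon,\bar\pi/\varepsilon)$.
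- Otherwise divide $\Theta$ by 4.

Go to Step 1.

Since $\Theta\le t$, condition (8) holds whenever Step 3 is reached. By Propositions 2.2(i) and 3.1, $\beta$ is doubled only while $\beta<9\Lambda^2$. It therefore stays in the range assumed earlier.

We count work in two units.

- An *evaluation* is the computation of $f$, $h$ and their first derivatives at one point. Variant B accesses $J$ only through products.
- An *inner step* consists of a bounded number of products of a vector with a Hessian of the Lagrangian, with $J$ or with $J^T$, and at most one problem of type (10).

Variant A also solves one linear system for $s$ per early exit.

**Proposition 5.1.** *Suppose that successive calls of PDP have nonincreasing tolerances. In each case of the table, a call with tolerance $\tau$ returns a tuple with $R\le\tau$ within the stated work. The implied constants depend only on the quantities in the last column.*

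| Case | Hypotheses | Variant | Evaluations | Inner steps | Constants |
|---|---|---|---|---|---|
| 1 | Assumption 2 | A | $O(\tau^{-5/3})$ | $O(\tau^{-11/6})$ | $\Lambda,\kappa$ |
| 1 | Assumption 2 | B | $O(\tau^{-5/3})$ | $O(\tau^{-7/3})$ | $\Lambda,\kappa$ |
| 2 | Assumptions 2 and 3 | A | $O(\tau^{-3/2})$ | $O(\tau^{-7/4})$ | $\Lambda,\kappa,\gamma$ |
| 3 | $x^0\in\mathcal F$ | A | $O(\tau^{-2})$ | $O(\tau^{-5/2})$ | $\Lambda$ |
| 3 | $x^0\in\mathcal F$ | B | $O(\tau^{-2})$ | $O(\tau^{-3})$ | $\Lambda$ |

**Proof.** A *pass* is one execution of Steps 1–3. It uses $O(1)$ evaluations and $O(1+\sqrt{a\Theta}/t)$ inner steps. Put $\bar a=18\Lambda^2$ in Variant A and $\bar a=18\Lambda^2/\delta$ in Variant B, so that $a\le\bar a$.

Consider the passes made with one value of $\varepsilon$. By Proposition 4.1, $\Theta$ never falls below

$$\Theta_*=\tfrac\omega4\min\{t^{3/2},\ \delta^{1/3}t^{4/3}\}.$$

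In Case 2, Proposition 4.2 allows $\Theta_*=\frac\omega4t^{3/2}$.

Let $D=P(x^0)-\min_{\mathcal B}P\le3\Lambda$. A pass that moves $x$ lowers $P$ by at least $\Theta/4$. Over these passes, therefore, $\sum\Theta\le4D$ and $\sum\sqrt\Theta\le4D/\sqrt{\Theta_*}$. They use

$$O\Big(\frac D{\Theta_*}\Big)\ \text{evaluations and}\quad O\Big(\frac D{\Theta_*}+\frac{D\sqrt{\bar a}}{t\sqrt{\Theta_*}}\Big)\ \text{inner steps}.\tag{23}$$

Every other pass reduces $\Theta$, doubles $\beta$, or is the last one for this $\varepsilon$. There are $O(\log(2/t))$ such passes, each with $O(\sqrt{\bar a}\,t^{-1/4})$ inner steps. We show next that $\varepsilon$ is bounded below by a constant times $\tau$ in all cases, so these passes do not affect the stated orders.

*Cases 1 and 2.* Proposition 2.2(ii) gives $\varepsilon\ge\bar\varepsilon/2$. So $\varepsilon$ takes a bounded number of values, and $t$ has order $\tau$. Then $\Theta_*$ has order $\tau^{5/3}$ in Case 1 and $\tau^{3/2}$ in Case 2. Substitution in (23) gives the bounds.

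*Case 3.* Now $D\le2\varepsilon\Lambda$. The inequality $P(x)\le P(x^0)$, which holds at every pass, gives $\psi(h(x))\le2\varepsilon\Lambda$. Halving $\varepsilon$ requires $\psi(h(x))>\tau/4$. Since the tolerances do not increase, $\varepsilon\ge\tau/(16\Lambda)$ at all times. The two terms in (23) are

$$O\big(\varepsilon^{-1/2}\tau^{-3/2}+\varepsilon^{-1/3}\tau^{-5/3}\big)\quad\text{and}\quad O\big(\sqrt{\bar a}\,(\varepsilon^{-3/4}\tau^{-7/4}+\varepsilon^{-2/3}\tau^{-11/6})\big).$$

Summing over the dyadic values $\varepsilon\ge\tau/(16\Lambda)$ gives $O(\tau^{-2})$ and $O(\sqrt{\bar a}\,\tau^{-5/2})$. □

### 5.2. The algorithm and its convergence

We combine PDP with truncated Newton steps on an estimated face. This local device is known [8, 27]. We only need to fit it within the work bounds.

**Inertial Exact Penalty (InExP) Algorithm**

**Data.** $x^0\in\mathcal B$, $\lambda^0=0$, $\nu^0=0$, $\varepsilon=\beta=1$, $k=0$.

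**Step 1.** Let $R_k=R(x^k,\lambda^k,\nu^k)$. If $R_k=0$, stop. Otherwise set $\tau_k=\min\{1,R_k/2\}$.

**Step 2.** Fix each variable that lies within $\tau_k^{1/4}$ of a bound at its nearest bound. Let $\mathcal M$ index the other variables. Starting from $(x^k_{\mathcal M},\lambda^k)$, take up to two Newton steps on

$$G(x_{\mathcal M},\lambda)=\big((\nabla_xL(x,\lambda))_{\mathcal M},\ h(x)\big)=0.$$

Solve each symmetric Newton system by MINRES [24], stopping at relative residual $\tau_k$ or after $\lceil1/\tau_k\rceil$ iterations. If MINRES breaks down or $x$ leaves $\mathcal B$, go to Step 3.

After each Newton step define $\nu$ as follows. Set $\nu_{\mathcal M}=0$. For a variable fixed at its lower bound set $\nu_i=\min\{0,-(\nabla_xL)_i\}$, and for one fixed at its upper bound set $\nu_i=\max\{0,-(\nabla_xL)_i\}$. If $R(x,\lambda,\nu)\le\tau_k$ and this tuple is within $\tau_k^{1/4}$ of $(x^k,\lambda^k,\nu^k)$, take it as the next iterate, increase $k$ and go to Step 1.

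**Step 3.** Obtain the next iterate from PDP applied to $x^k$ and $\tau_k$. Increase $k$ and go to Step 1.

**Proposition 5.2.** *Let Assumption 1 hold. Suppose that Assumption 2 holds or that $x^0\in\mathcal F$. Then Algorithm InExP is well defined, and:*

(i) *for every $\tau\in(0,1)$, the total work spent until $R_k\le\tau$ obeys the bounds of Proposition 5.1, case by case. In particular, Variant A needs $O(\tau^{-11/6})$ inner steps under Assumption 2, and $O(\tau^{-7/4})$ under Assumptions 2 and 3.*

*Suppose further that Assumption 2 holds and that the algorithm does not stop. Then:*

(ii) *$\varepsilon$ changes finitely often, the sequence $\{(x^k,\lambda^k,\nu^k)\}$ is bounded, and all its accumulation points are KKT-tuples;*

(iii) *in Variant A, if $\{x^k\}$ accumulates at an isolated KKT point that satisfies LICQ, then the whole sequence of tuples converges;*

(iv) *if an accumulation point satisfies LICQ and SOSC, then the sequence converges to it Q-quadratically, and eventually every iteration is a single truncated Newton step. Strict complementarity is not needed.*

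**Proof.** Point (i). Every iteration achieves $R_{k+1}\le\tau_k$, so $\tau_{k+1}\le\tau_k/2$. Hence Proposition 5.1 applies to every call of PDP. Step 2 adds $O(1)$ evaluations and $O(1/\tau_k)$ inner steps. As long as $R_k>\tau$ we have $\tau_k>\tau/2$. Over these iterations, $\sum\tau_k^{-c}=O(\tau^{-c})$ for each fixed $c>0$. This proves the bounds.

Point (ii). Proposition 2.2(ii) gives $\varepsilon\ge\bar\varepsilon/2$. By Proposition 3.2, the multipliers returned by PDP have norm at most $C/\bar\varepsilon$. The accepted Newton moves have total length at most $\sum\tau_k^{1/4}<\infty$. So the sequence is bounded. Finally $R_k\to0$, and $R$ is continuous.

Points (iii) and (iv) are proved in Appendix B. □

## 6. Conclusions

For data with Lipschitz continuous Hessians, the asymptotic guarantees of [6] can be combined with accelerated work bounds for the residual (2). Under Assumption 2, Variant A needs $O(\tau^{-11/6})$ inner steps. The argument controls the change of the multipliers through the merit function, so it does not require them to be unique. If LICQ holds on $\mathcal F$, the exponent improves to $7/4$ with no change to the algorithm.

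We prove no lower bounds. In particular, we do not know whether $7/4$ is attainable under Assumption 2 alone. The method has not been tested numerically.

## Appendix

### A. Proof of Proposition 4.2

If $\delta>\gamma$, then $\delta^{1/3}t^{4/3}\ge\gamma^{1/3}t^{3/2}$, and Proposition 4.1 applies after $\omega$ is reduced. So assume $\delta\le\gamma$. Then $JW(x)J^T\succeq\gamma I$ by (4) and (8).

In this proof, constants may also depend on $\gamma$. The estimates (19) remain valid, and $a\le18\Lambda^2$. By (7) and (9),

$$\|ad^1\|\le Cr,\qquad \|\pi^1\|\le C,\qquad \Gamma(x,\pi^1)\le r^2.\tag{24}$$

*Early exit.* We have $\|z\|\le Cr\le C\sqrt\omega$. For small $\omega$, (3) gives $JW(y)J^T\succeq\frac\gamma2I$. Hence $s=-W(y)e$ for a vector $e$ with

$$\|e\|\le C\|z\|^2\le\min\{1,\|z\|\}.$$

By the definition of $W$, it follows that $y+s\in\mathcal B$ and $\|s\|\le\|z\|$. Thus $y+s$ is a trial point.

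Since $Js=-T$ and $\|s\|\le Cr^2$,

$$h(y+s)=h+Jz+O(r^3),\qquad f(y+s)=f(y)+\nabla f^Ts+O(r^3).$$

By (7),

$$\varepsilon\nabla f^Ts=(\mu^1)^TT-(\pi^1)^Ts-a(d^1)^Ts.$$

The last term is $O(r^3)$ by (24). So is the middle one, because (3) and (24) give

$$|(\pi^1)^Ts|\le\|W(y)\pi^1\|\,\|e\|\le\big(\Gamma(x,\pi^1)+\|z\|\|\pi^1\|\big)\,Cr^2.$$

Also $\varepsilon f(y)+(\mu^1)^TT=\varepsilon f(x)+\varepsilon\nabla f^Tz+\frac12z^THz+O(r^3)$. Using the Lipschitz property of $\psi$, then (5), (13) and (19), we find

$$P(y+s)-P(x)\le p^Tz+\tfrac12z^THz+\frac{\|Jz\|^2}{2\delta}+Cr^3\le\big(-\tfrac38+C\sqrt\omega\big)\Theta.$$

The exit is therefore successful for small $\omega$.

*Full run.* Subtracting the second relation in (7) from the vector in (16) gives

$$J^T(\bar\mu-\mu^1)=\pi^1-\bar\pi+O(r).$$

By (3), (17) and (24),

$$\|W(x)\pi^1\|\le r^2,\qquad \|W(x)\bar\pi\|\le\Gamma(x+\bar d,\bar\pi)+\|\bar d\|\|\bar\pi\|\le Cr.$$

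Multiplying the previous identity by $JW(x)$ and using (4), we obtain $\|\bar\mu-\mu^1\|\le Cr$. The right side of (21) is now at most $t/2+Cr^2$. Success follows from (19) and (22). □

### B. Proof of points (iii) and (iv) of Proposition 5.2

Here constants may depend on the problem and on the accumulation point.

**Point (iii).** Discard the iterations up to the last change of $\varepsilon$ or $\beta$. Call *visited* the points $x^k$ and the points at which Step 1 of PDP is executed. Let $D_k$ be the total decrease of $P$ due to the moves in Steps 2 and 3 of PDP during iteration $k$, with $D_k=0$ if PDP is not called.

The function $\Phi=\varepsilon f+\|h\|$ is Lipschitz on $\mathcal B$, and $\Phi-\tau_k/4\le P\le\Phi$ during iteration $k$. Accepted Newton moves have length at most $\tau_k^{1/4}$. The final step $\bar d$ of PDP has length at most $4\sqrt{\tau_k}$. Hence

$$\Phi(x^{k+1})\le\Phi(x^k)-D_k+C\tau_k^{1/4},$$

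so $D_k\to0$. At every execution of Step 1 we have $\chi\le\max\{D_k,\tau_k\}$. By (7) and Proposition 3.1, the lengths of all moves tend to zero, except for returns to $x^0$.

Next we show that $h\to0$ along the visited points. For the points $x^k$ this follows from $R_k\to0$. Suppose that $\|h(x)\|>\delta$ in Step 1. Then PDP moves to $x+d^1$, with $\chi\ge t=2\varepsilon\delta$. By (7),

$$\|h(x+d^1)-h(x)\|\le\sqrt{\delta\chi/2}+\Lambda\chi\le C\chi.$$

A run of such moves ends at a point with $\|h\|\le\delta$. Thus $\|h\|\le\delta+CD_k$ at every execution of Step 1 in iteration $k$.

Let $\bar x$ be the isolated KKT point. Choose a closed ball $U$ around it such that:

- $U$ contains no other KKT point;
- $JWJ^T$ is positive definite on $U\cap\mathcal B$;
- $x^0\notin U$, unless $x^0=\bar x$.

Let $\hat x\in U$ be an accumulation point of the visited points. If it is a limit of points $x^k$, it is a KKT point by (ii). Otherwise (7) gives, along a subsequence converging to $\hat x$,

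$$\varepsilon\nabla f+J^T\mu^1+\pi^1\to0,\qquad \Gamma(x,\pi^1)\to0.$$

Multiplying the first relation by $JW(x)$ and using (3) shows that $\mu^1$, and then $\pi^1$, is bounded. So $\hat x$ is again a KKT point. In both cases $\hat x=\bar x$.

Consequently the late visited points lie either close to $\bar x$ or outside $U$, and only a return to $x^0$ can lead from one region to the other. Such a return always leads into the same region. Since $\bar x$ is an accumulation point, all late visited points lie in $U$. Hence $x^k\to\bar x$. The multipliers converge because they are bounded and, by LICQ, have only one possible limit.

**Point (iv).** We use two known facts.

First, near a KKT-tuple satisfying SOSC, the quantity $\|x-\bar x\|$ plus the distance of the multipliers from the multiplier set of $\bar x$ is at most a constant times the norm of

$$\big(\nabla_xL+\nu,\ h,\ \min\{\nu^-,x-l\},\ \min\{\nu^+,u-x\}\big).$$

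See [10, 14] and [18, Section 1.3].

Second, for a nonsingular symmetric matrix with condition number at most $K$, the relative residual after $j$ iterations of MINRES is at most $2\big(\frac{K-1}{K+1}\big)^{\lfloor j/2\rfloor}$ [13, Section 3.1].

Let $e$ be the distance of the $k$-th tuple from the accumulation point, and suppose that $e$ is small. By LICQ the multipliers are unique. The squared norms of the two minima above sum to at most $\Gamma(x,\nu)$. Moreover $R$ is locally Lipschitz. Hence

$$e\le C\sqrt{\tau_k},\qquad \tau_k\le Ce.$$

In particular, Step 2 fixes exactly the bounds that are active at $\bar x$.

By LICQ and SOSC, the Jacobian of $G$ is nonsingular at the solution. So MINRES reaches relative residual $\tau_k$ in $O(\log(1/\tau_k))$ iterations, which is within its limit. The errors $e_j$ of the Newton iterates satisfy the inexact Newton estimate [1]

$$e_0\le e,\qquad e_{j+1}\le C(e_j^2+\tau_ke_j).$$

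Thus $e_1\le C\min\{e^2,\tau_k\}$ and $e_2\le C\tau_k^2\le Ce^2$.

The tuple formed in Step 2 is a Lipschitz function of $(x_{\mathcal M},\lambda)$, and it equals the KKT-tuple at the solution. Its error and its residual are therefore $O(e_j)$. Both Newton points lie in $\mathcal B$, and both tuples are within $C\sqrt{\tau_k}\le\tau_k^{1/4}$ of the current one. The second has residual $O(\tau_k^2)\le\tau_k$. So one of them is accepted, and the new error is at most $Ce^2$. By induction the whole sequence converges Q-quadratically.

After one such iteration, the active variables are at their bounds and $\nu^k_{\mathcal M}=0$. Then $\|G(x^k_{\mathcal M},\lambda^k)\|\le2R_k$, so $e_0\le C\tau_k$ and $e_1\le C\tau_k^2$. From then on the first Newton step is accepted. □
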